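# HOW INEXACT CAN THE VERTEX DIRECTION METHOD BE ON A FINITE DESIGN REGION?

Claude

*Autonomous unpublished manuscript*

Suppose that the $j$th step of the vertex direction method attains only a fraction $r_j$ of the best directional derivative. For convex criteria whose gradient is Lipschitz on a level set containing the iterates, Wu (1978) obtained convergence from $\sum r_j^2=\infty$ under line search, and from $\sum\alpha_jr_j=\infty$ under prescribed steps $\alpha_j=o(r_j)$. We show that on finite design regions with $k$ parameters both exponents of $r_j$ can be lowered by an amount of order $k^{-2}$, and that for this class of criteria the order is best possible. The examples use a specially constructed criterion which varies on many scales.

**1. Introduction.** The vertex direction method of Wynn (1970) and Fedorov (1972), a form of the method of Frank and Wolfe (1956), improves a design by moving mass to one point at a time. Finding the best point is often the expensive part of a step, so one wants to know how poor a point may be accepted. Wu (1978) allowed the $j$th point to attain only a fraction $r_j$ of the best directional derivative. He proved convergence under the condition $\sum r_j^2=\infty$ for line search, and under $\alpha_j/r_j\to0$, $\sum\alpha_jr_j=\infty$ for prescribed step lengths $\alpha_j$.

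The first series reappears in the error bound of Temlyakov (2015) for the same iteration in a Banach space. Necessary and sufficient conditions are known for the related weak greedy algorithm; see Novikov (2026) and Spivak and Temlyakov (2026). They concern infinite dictionaries in infinite dimensional spaces. With finitely many directions and quadratic or strongly monotone structure, much stronger conclusions hold (Güntürk and Thao, 2019; Harks, 2026). This suggests that Wu's conditions might be far too strong on a finite region. We know of no earlier result that improves them there for his whole class of criteria, or that limits such an improvement.

Our aim is to find out how much is gained from finiteness. Under Wu's smoothness assumption, the gain in each exponent turns out to be of exact order $k^{-2}$, where $k$ is the number of parameters. In particular, no fixed smaller exponent serves for all finite regions. Section 2 describes the algorithms and states this result. Convergence under the weaker conditions is proved in Section 3. In Section 4 we construct a convex function along which descent can be very slow, and in Section 5 we turn it into design sequences that do not converge.

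Let $\mathcal X\subset R^k$ be the design region, an observation at $x$ having mean $\theta^Tx$. A design $\xi$ has information matrix $M(\xi)=\int xx^T\xi(dx)$. Write
$$\mathcal V=\{xx^T:x\in\mathcal X\},\qquad \mathfrak M=\operatorname{conv}\mathcal V,\qquad q=\dim\mathfrak M\le Q=k(k+1)/2 .$$
As in [15], *a criterion $\Phi$ is convex and bounded below on $\mathfrak M$, is differentiable near the points of $\mathfrak M$ where it is finite, and has compact level sets* $F_K=\{M\in\mathfrak M:\Phi(M)\le K\}$. Its minimum on $\mathfrak M$ is $\Phi^*$. The rate of descent from $M$ towards $V$ is
$$\delta(V,M)=\langle\nabla\Phi(M),M-V\rangle .$$
Thus $\delta(xx^T,M(\xi))$ is Wu's $d(x,\xi)-d^\#(\xi)$. By convexity,
$$\bar\delta(M)=\max_{V\in\mathcal V}\delta(V,M)\ge\Phi(M)-\Phi^*. \tag{1.1}$$
The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Unmarked norms are Euclidean.

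**2. Two algorithms and their critical exponents.** Both algorithms start from a design $\xi_0$ with a finite value of $\Phi$. We write $M_j=M(\xi_j)$ and $\Phi_j=\Phi(M_j)$.

ALGORITHM A (line search).

Step 1. If $\bar\delta(M_j)=0$, stop. Otherwise choose any $x_j\in\mathcal X$ with $\delta_j=\delta(x_jx_j^T,M_j)>0$, and put $r_j=\delta_j/\bar\delta(M_j)$.

Step 2. Let $\alpha_j$ minimize $\Phi((1-\alpha)M_j+\alpha x_jx_j^T)$ on $[0,1]$.

Step 3. Put $\xi_{j+1}=(1-\alpha_j)\xi_j+\alpha_j\xi_{x_j}$, where $\xi_x$ is the unit mass at $x$, and return to Step 1.

ALGORITHM B (prescribed steps). Step 2 is omitted and the numbers $\alpha_j\in(0,1)$ are given in advance. The points must be chosen so that $\alpha_j/r_j\to0$.

A run that stops has found an optimal design, so only infinite runs are considered. We call a run *admissible* if all $M_j$ lie in one set $F_K$, $K<\infty$, on which $\nabla\Phi$ is Lipschitz. For Algorithm A this is the hypothesis of Theorem 2 of [15]. For Algorithm B it follows from the hypotheses of Theorem 4 of [15]. It is automatic when $\nabla\Phi$ is Lipschitz on $\mathfrak M$. (Wu's Theorem 4 also allows steps towards designs with several points. These are not considered here.)

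For $0\le\gamma\le1$ consider the conditions
$$\sum r_j^{2-\gamma}=\infty\quad\text{(Algorithm A)},\qquad\quad \sum\alpha_jr_j^{1-\gamma}=\infty\quad\text{(Algorithm B)}. \tag{2.1}$$
They become weaker as $\gamma$ increases, and $\gamma=0$ gives Wu's conditions.

DEFINITION 1. Let $\gamma_A(k)$ be the supremum of those $\gamma$ for which (2.1) implies $\Phi_j\to\Phi^*$ for every finite $\mathcal X\subset R^k$, every criterion and every admissible run of Algorithm A. Define $\gamma_B(k)$ in the same way for Algorithm B.

THEOREM 1. *Let $\gamma(k)$ be either $\gamma_A(k)$ or $\gamma_B(k)$, and let $Q=k(k+1)/2$. Then*
$$\gamma(k)\ge\frac1{6Q+9}\quad\text{for all }k,\qquad\quad \gamma(k)\le\frac{160}{Q-26}\quad\text{for }k\ge19 .$$

The proof is completed in Section 5.

REMARKS. 1. The proof also locates the thresholds for regular sequences. Under line search, $r_j\ge cj^{-a}$ guarantees convergence of admissible runs on finite regions up to a critical value of $a$ which exceeds $1/2$ by order $k^{-2}$ as $k\to\infty$. For Wynn's steps $\alpha_j=1/(j+2)$ and $r_j\ge c(\log j)^{-a}$, the critical value exceeds $1$ by the same order.

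2. Finiteness of $\mathcal X$ is needed, already for Algorithm A and $D$-optimality on the unit circle in $R^2$. There every value of $r_j\in(0,1]$ is available by continuity. A step multiplies $\det M_j$ by $1+(d-2)^2/(4d-4)$, where $d=x_j^TM_j^{-1}x_j$. If $M_0$ has eigenvalues $1/4$ and $3/4$, then $d-2\le2r_j$ at every step, so the factor is at most $1+r_j^2$. The optimal determinant is $1/4$. Hence the run fails whenever $\sum r_j^2<\log(4/3)$.

**3. Convergence proofs.** In this section $\mathcal X$ is finite and $\nabla\Phi$ has Lipschitz constant $L>0$ on $F_K$. Put $\Lambda=L(\operatorname{diam}\mathfrak M)^2$. Let $M\in F_K$, $V\in\mathcal V$ and $\delta=\delta(V,M)>0$. The derivative of $\Phi(M+\alpha(V-M))$ is at most $-\delta+\Lambda\alpha$ as long as the point stays in $F_K$. Therefore, for $0\le\alpha\le\min(1,\delta/\Lambda)$, the point does stay in $F_K$, the function is strictly decreasing, and
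$$\Phi(M+\alpha(V-M))\le\Phi(M)-\alpha\delta/2 . \tag{3.1}$$

It is convenient to work in continuous time.

DEFINITION 2. A *descent path* is a continuous curve $M(t)\in F_K$, $t\ge0$, such that $\Phi(M(t))$ is nonincreasing and $\dot M(t)=V(t)-M(t)$ for a piecewise constant $V(t)\in\mathcal V$.

Along such a path, $-\frac{d}{dt}\Phi(M(t))=\delta(V(t),M(t))\ge0$. Also the functions $t\mapsto\delta(V,M(t))$, $V\in\mathcal V$, have a common Lipschitz constant $C_0>0$. The next lemma says that a good direction deteriorates slowly while $\Phi$ is nearly constant.

LEMMA 1. *There is a constant $C_1\ge2C_0$ with the following property. Let $M(\cdot)$ be a descent path, $0<\lambda<1$ and $W\in\mathcal V$. Suppose that*
$$\delta(W,M(t))\ge C_1\lambda,\qquad \Phi(M(t))-\Phi(M(t+1))\le\lambda^{6q+9}.$$
*Then for some $s\in[\lambda^{3q+3},\lambda^3]$,*
$$\delta(W,M(t+s))\ge\delta(W,M(t))-C_1\lambda s .$$

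PROOF. Write $M=M(t)$, and let $\ell$ be the affine function $\ell(X)=\delta(X,M)$. Since $\mathcal V$ is finite, there is a $\Gamma\ge1$ such that a member of $\mathcal V$ lying in the affine hull of a subset of $\mathcal V$ is an affine combination of that subset with coefficients of absolute sum at most $\Gamma$. We require $C_1>\max(2C_0\Gamma,\Lambda)$. The constants $C$ below do not depend on $C_1$.

(i) *Choice of $s$.* Let $A_i$ be the affine hull of $\{V\in\mathcal V:|\ell(V)|\le2C_0\lambda^{3i}\}$, the empty set having dimension $-1$. These sets decrease with $i$. Since $\ell(W)>2C_0\Gamma\lambda^3$, we have $W\notin A_1$, so $\dim A_1\le q-1$. Thus $A_i=A_{i+1}$ for some $1\le i\le q+1$. Put $s=\lambda^{3i}$. For $V\in\mathcal V$,
$$|\ell(V)|\le2C_0s\quad\text{implies}\quad|\ell(V)|\le2C_0\Gamma\lambda^3s . \tag{3.2}$$

(ii) *$\Phi$ is almost affine between $M$ and $M'=M(t+s)$.* Let $t\le u\le t+s$. If $\ell(V(u))>2C_0s$, then $\delta(V(u),M(u))\ge\ell(V(u))/2$. Together with (3.2), this gives in all cases
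$$\ell(V(u))\le C\lambda^3s+2\delta(V(u),M(u)).$$
Since $\ell(M)=0$ and $\lambda^{6q+9}\le\lambda^3s^2$,
$$\ell(M')=\int_t^{t+s}e^{u-t-s}\ell(V(u))\,du\le C\lambda^3s^2+2[\Phi(M)-\Phi(M')]\le C\lambda^3s^2. \tag{3.3}$$
The function $B(X)=\Phi(X)-\Phi(M)+\ell(X)$ is convex and nonnegative on $\mathfrak M$, and it vanishes at $M$ together with its gradient. By (3.3), $B(M')\le C\lambda^3s^2$.

(iii) *The derivative towards $W$.* Put $U=W-M$ and $M''=M+\lambda sU$. As $\lambda s\le\min(1,\ell(W)/\Lambda)$, (3.1) gives $M''\in F_K$. Hence $B(M'')\le C\lambda^2s^2$. For $P=(1-\lambda)M'+\lambda M$, convexity and $B(P)\ge0$ give
$$\lambda^2s\langle\nabla B(P),U\rangle\le B(P+\lambda^2sU)\le(1-\lambda)B(M')+\lambda B(M'')\le C\lambda^3s^2 .$$
Since $|P-M'|\le C\lambda s$, it follows that $\langle\nabla B(M'),U\rangle\le C\lambda s$. Finally,
$$\delta(W,M')=\ell(W)-\ell(M')+\langle\nabla B(M'),M'-M\rangle-\langle\nabla B(M'),U\rangle .$$
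The third term is nonnegative by convexity, so $\delta(W,M')\ge\ell(W)-C\lambda s$. Take $C_1\ge C$. □

The following rate holds however badly the vertices are chosen. The limit need not be optimal.

THEOREM 2. *Let $\mathcal X$ be finite and $\nabla\Phi$ be Lipschitz on $F_K$. On any descent path, with $\Phi_\infty=\lim\Phi(M(t))$,*
$$\Phi(M(t))-\Phi_\infty=O\big(t^{-1/(6q+8)}\big).$$

PROOF. Write $h(t)=\Phi(M(t))-\Phi_\infty$. We may assume that $h(t)>0$ for all $t$.

(i) *A good vertex is used in every window.* By compactness, the distance from $M(t)$ to $F_{\Phi_\infty}$ tends to zero. Choose $a>0$ so that each set $\operatorname{conv}S$, $S\subset\mathcal V$, either meets $F_{\Phi_\infty}$ or is at distance greater than $2a$ from it. Choose $T\ge1$ and $0<\eta<1/|\mathcal V|$ with
$$(e^{-T}+|\mathcal V|\eta)\operatorname{diam}\mathfrak M\le a.$$
Given $t$, let $S$ consist of the values which $V(\cdot)$ takes for a total time at least $\eta$ in $[t,t+T]$. The formula
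$$M(t+T)=e^{-T}M(t)+\int_t^{t+T}e^{u-t-T}V(u)\,du$$
puts $M(t+T)$ within $a$ of $\operatorname{conv}S$. For large $t$, therefore, $\operatorname{conv}S$ contains a point $X$ of $F_{\Phi_\infty}$. Convexity gives $\delta(X,M(t))\ge h(t)$. Hence some $W\in S$ has $\delta(W,M(t))\ge h(t)$.

(ii) *Decrease over a window.* Put $\lambda=h(t)/(2C_1(T+1))$, which is less than $1$ for large $t$. Suppose that
$$h(t)-h(t+T+1)\le\lambda^{6q+9}. \tag{3.4}$$
Apply Lemma 1 repeatedly, starting at $t$ and stopping when $t+T$ has been passed. The intervals have total length at most $T+1$. By induction, $\delta(W,M(\cdot))\ge h(t)/2\ge C_1\lambda$ at all division points, which justifies each application.

Between division points, $\delta(W,M(\cdot))\ge h(t)/2-C_0\lambda^3\ge h(t)/4$. Since $W$ is used for a time at least $\eta$, the left side of (3.4) is at least $\eta h(t)/4$. This is a contradiction when $h(t)$ is small.

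Thus $h(t+T+1)\le h(t)-ch(t)^{6q+9}$ for all large $t$. It follows that $h^{-(6q+8)}$ increases by at least a fixed amount on each late interval of length $T+1$. □

THEOREM 3. *Let $\mathcal X$ be finite and $0\le\gamma<1/(6q+9)$. Every admissible run of Algorithm A or B that satisfies (2.1) has $\Phi_j\to\Phi^*$.*

PROOF. Put $a_j=r_j$ for Algorithm A and $a_j=\alpha_j$ for Algorithm B. Condition (2.1) reads $\sum a_jr_j^{1-\gamma}=\infty$. In particular, $S_j=\sum_{i<j}a_i\to\infty$.

Suppose that $\liminf\Phi_j>\Phi^*$. Then $\delta_j\ge cr_j$ for large $j$, by (1.1). We apply (3.1), using $\alpha_j/r_j\to0$ in Algorithm B. For large $j$ the criterion is nonincreasing along the $j$th step, and
$$\alpha_j\ge ca_j,\qquad \Phi_j-\Phi_{j+1}\ge ca_jr_j .$$
Also $\alpha_j<1$ eventually, because a strictly descending sequence visits each member of $\mathcal V$ at most once.

Traversing the $j$th step in time $-\log(1-\alpha_j)\ge ca_j$ turns a tail of the run into a descent path. Theorem 2 gives
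$$\sum_{i\ge j}a_ir_i\le CS_j^{-1/(6q+8)} .$$
On the block of indices with $2^n\le S_j<2^{n+1}$, Hölder's inequality now yields
$$\sum a_jr_j^{1-\gamma}\le\Big(\sum a_j\Big)^\gamma\Big(\sum a_jr_j\Big)^{1-\gamma}\le C\,2^{n[\gamma-(1-\gamma)/(6q+8)]}.$$
The bracket is negative, so the sum over all blocks is finite, contrary to (2.1). Hence $\liminf\Phi_j=\Phi^*$.

This settles Algorithm A, which is monotone. For Algorithm B we finish as in [15]. The Lipschitz condition and (1.1) give
$$\Phi_{j+1}-\Phi^*\le(1-\alpha_jr_j)(\Phi_j-\Phi^*)+\tfrac12\Lambda\alpha_j^2\le\max\{\Phi_j-\Phi^*,\ \Lambda\alpha_j/(2r_j)\}.$$
As $\alpha_j/r_j\to0$, the lower limit is a limit. □

**4. A convex function with slow descent.** Lemma 1 rests on the fact that an affine function takes only about $q$ different orders of magnitude on $\mathcal V$. To show that this reasoning loses little, we build a gradient whose blocks of coordinates have many different orders of magnitude. Each block supplies the convexity that is needed on one range of time scales.

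We prescribe a curve and the gradients along it, and then interpolate a convex function. This plan has been used for other purposes by Bolte and Pauwels (2022) and, for the Frank–Wolfe method, by Bolte, Combettes and Pauwels (2024). The interpolation condition (4.4) below is that of Taylor, Hendrickx and Glineur (2017) and Azagra and Mudarra (2017).

Fix an integer $N\ge1$ and put
$$\beta=1/N,\qquad D=10N+36,\qquad h(t)=t^{-4\beta},\qquad \rho(t)=-h'(t)=4\beta t^{-1-4\beta}.$$
From now on constants may depend on $N$.

LEMMA 2. *There are bounded Lipschitz curves $z,g:[3,\infty)\to R^D$ and a convex function $f$ on $R^D$ with Lipschitz gradient such that*

(a) *for each coordinate $i$, $\dot z_i(t)+z_i(t)=0$ wherever $g_i(t)\ne0$;*

(b) $\langle g(t),z(t)\rangle=\rho(t)$;

(c) $\nabla f(z(t))=g(t)+o(\rho(t))$ *as* $t\to\infty$;

(d) *$f$ attains its minimum, which is $0$.*

PROOF. (i) *Clocks and labels.* For $l=0,1,\dots,N+5$, let $\omega_l(t)=t^{1+l\beta}$ be the clock of level $l$. For integers $n\ge1$, define $\tau_{ln}$ by $\omega_l(\tau_{ln})=n$. We attach to each pair $(l,n)$ two uniformly bounded vectors $u_{ln},\tilde u_{ln}$ with
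$$\langle\tilde u_{ln},u_{ln'}\rangle\ge0,\qquad\langle\tilde u_{ln},u_{ln}\rangle=0. \tag{4.1}$$

For level $0$, let $m\ge0$ be the integer with $2^{2Nm}\le n<2^{2N(m+1)}$, and let $n_1,\dots,n_{2N}$ be the digits of $n$ in base $2^{m+1}$. Put
$$a_n=2^{-m-1}(2,n_1,\dots,n_{2N}),\qquad u_{0n}=(1,a_n,|a_n|^2),\qquad\tilde u_{0n}=(|a_n|^2,-2a_n,1).$$
If $n'\ne n$, then $a_{n'}$ differs from $a_n$ by at least $2^{-m-1}$ in some coordinate. This is a digit if $n'$ has the same $m$, and the first coordinate otherwise. Thus
$$\langle\tilde u_{0n},u_{0n'}\rangle=|a_n-a_{n'}|^2\ge n^{-\beta}/4\qquad(n'\ne n). \tag{4.2}$$

For $l\ge1$, put $\phi_{ln}=\omega_{l-1}(\tau_{ln})/2$ and
$$u_{ln}=(1,\cos\phi_{ln},\sin\phi_{ln}),\qquad\tilde u_{ln}=(1,-\cos\phi_{ln},-\sin\phi_{ln}).$$
Then $\langle\tilde u_{ln},u_{ln'}\rangle=1-\cos(\phi_{ln}-\phi_{ln'})$.

(ii) *The curves.* Let $\psi$ be the even function that is $1$ on $[0,3/4]$, is $0$ on $[5/4,\infty)$, and is linear in between. Define $\chi$ in the same way with $1/3$ and $2/3$ in place of $3/4$ and $5/4$. The integer translates of $\chi$ sum to $1$. The translates of $\psi$ by the even integers sum to $1$, as do those by the odd integers.

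Each level has two blocks of coordinates, indexed by a parity $\nu\in\{0,1\}$. The total dimension is $2(2N+3)+6(N+5)=D$. With sums over $n\equiv\nu\pmod2$, define
$$z_{l\nu}(t)=\sum_n\psi(\omega_l(t)-n)\,\tau_{ln}^{-l\beta}e^{\tau_{ln}-t}\,u_{ln},$$
$$g^{(1)}_{l\nu}(t)=t^{-(l+2)\beta}\sum_n\chi(\omega_l(t)-n)\,\tilde u_{ln}.$$
Let $g^{(0)}(t)$ have the entry $\rho(t)\sum_n\chi(t-n)e^{t-n}$ in the first coordinate of block $(0,\nu)$, and zeros elsewhere. Put $g=g^{(0)}-g^{(1)}$.

Each sum has at most two nonzero terms, and these have $|\tau_{ln}-t|<5/4$. Since $\omega_l'(t)\asymp t^{l\beta}$, the curve $z$ is bounded and Lipschitz, and almost everywhere
$$|g(t)|+|\dot g(t)|\le Ct^{-2\beta}=Ch(t)^{1/2}. \tag{4.3}$$

If $n\equiv\nu$ and $|\omega_l(t)-n|\le3/4$, then $z_{l\nu}(t)=\tau_{ln}^{-l\beta}e^{\tau_{ln}-t}u_{ln}$. This proves (a). It also shows that the functions
$$G(s,t)=\langle g^{(1)}(t),z(s)\rangle,\qquad H(s,t)=\langle g^{(0)}(t),z(s)\rangle$$
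satisfy $G(t,t)=0$, and $H(s,t)=\rho(t)e^{t-s}$ for $|s-t|\le1/12$. Hence (b) holds. For all $s,t$ we have $|H(s,t)|\le C\rho(t)$.

(iii) *The interpolation inequality.* Let $\mathcal T$ be the set of $t\ge T_0$ for which $\omega_{N+5}(t)$ is an even integer. We claim that, for large $T_0$ and some $c_0>0$, all $s,t\in\mathcal T$ satisfy
$$h(s)-h(t)-\langle g(t),z(s)-z(t)\rangle\ge c_0|g(s)-g(t)|^2. \tag{4.4}$$
The left side is $G(s,t)+E(s,t)$, where
$$E(s,t)=h(s)-h(t)+\rho(t)-H(s,t).$$

By (4.1), every level contributes a nonnegative amount to $G$. Within level $l$, the weights $\chi(\omega_l(t)-n)\psi(\omega_l(s)-n')$, over pairs $n,n'$ of equal parity, sum to $1$. Therefore, for each $l$,
$$G(s,t)\ge c\,t^{-(l+2)\beta}s^{-l\beta}\min\langle\tilde u_{ln},u_{ln'}\rangle, \tag{4.5}$$
where the minimum is over $|n-\omega_l(t)|<2/3$ and $|n'-\omega_l(s)|<5/4$. Note that $2/3+5/4=23/12<2$.

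CASE 1. $|s-t|\ge2$. Take $l=0$ in (4.5). Then $n\ne n'$, and (4.2) gives $G\ge ct^{-3\beta}$. This is of larger order than $h(t)$ and $\rho(t)$. For large $T_0$ we obtain $G+E\ge h(s)+h(t)$, and (4.4) follows from (4.3).

CASE 2. $0<|s-t|<2$. Take the least $l$ with $|\omega_l(s)-\omega_l(t)|\ge2$. It exists because $s,t\in\mathcal T$, and it is at least $1$. For the indices in (4.5),
$$|n-n'|\ge|\omega_l(s)-\omega_l(t)|/24\ge ct^{l\beta}|s-t|.$$
The map $\omega_{l-1}\circ\omega_l^{-1}$ has derivative at most $1$ on $[1,\infty)$, and derivative $\asymp t^{-\beta}$ between $n$ and $n'$. Since $|\omega_{l-1}(s)-\omega_{l-1}(t)|<2$, we get
$$ct^{(l-1)\beta}|s-t|\le|\phi_{ln}-\phi_{ln'}|\le2 .$$
As $1-\cos\phi\ge\phi^2/4$ for $|\phi|\le2$, (4.5) gives
$$G(s,t)\ge ct^{-4\beta}|s-t|^2=ch(t)|s-t|^2 .$$

On the other hand, $|E|\le C\rho(t)|s-t|^2$. For $|s-t|\le1/12$ this is Taylor's formula, because the first order terms of $h(s)-h(t)$ and $\rho(t)(1-e^{t-s})$ cancel. For $1/12<|s-t|<2$ it follows from $|E|\le C\rho(t)$. Since $\rho=o(h)$, we have $G+E\ge ch(t)|s-t|^2$ for large $T_0$. The bound on $\dot g$ in (4.3) now gives (4.4).

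(iv) *The function.* We include the standard duality argument. The function
$$\varphi(p)=\sup_{s\in\mathcal T}\{\langle p,z(s)\rangle-h(s)+c_0|p-g(s)|^2\}$$
is finite and strongly convex on $R^D$. Its conjugate $f(Z)=\max_p\{\langle p,Z\rangle-\varphi(p)\}$ is therefore convex with Lipschitz gradient, and the gradient is the maximizing $p$.

For $t\in\mathcal T$ we have $\varphi(p)\ge\langle p,z(t)\rangle-h(t)$, with equality at $p=g(t)$ by (4.4). Thus $f(z(t))=h(t)$ and $\nabla f(z(t))=g(t)$ on $\mathcal T$. Consecutive points of $\mathcal T$ are $O(t^{-1-5\beta})=o(\rho(t))$ apart, and $z$, $g$, $\nabla f$ are Lipschitz. This proves (c).

Letting $t\to\infty$ through $\mathcal T$ in $f(Z)\ge h(t)+\langle g(t),Z-z(t)\rangle$ gives $f\ge0$. At any limit point of $z(t)$ along $\mathcal T$ we have $f=0$. This proves (d). □

We next follow the curve $z$ using finitely many directions, each of which must be a descent direction when it is used. Choose $b\ge1$ so that $\|z\|_1\le b$ and, almost everywhere, $\|z+\dot z\|_1\le b/2$. Let
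$$\mathcal U=\{0,\pm be_1,\dots,\pm be_D\}.$$
Given $\eta>0$, $T\ge5$ and steps $\alpha_j\in(0,1)$, put $t_0=T$, $Z_0=z(T)$ and
$$t_{j+1}=t_j-\log(1-\alpha_j),\qquad Z_{j+1}=(1-\alpha_j)Z_j+\alpha_jv_j .$$
Write $\rho_j=\rho(t_j)$ and $\varepsilon_j=Z_j-z(t_j)$. Since $e^t\rho(t)$ increases for $t\ge5$,
$$(1-\alpha_j)\rho_j\le\rho_{j+1}\le\rho_j\le1. \tag{4.6}$$

The point $v_j\in\mathcal U$ is chosen by an error-correcting rule, of the kind used in the chairman assignment problem (Tijdeman, 1980). If $\|\varepsilon_j\|_\infty\le\eta\rho_j$, call $j$ *idle* and put $v_j=0$. Otherwise select a coordinate $\iota$ with $|\varepsilon_{j,\iota}|>\eta\rho_j$ and put $v_j=-b\operatorname{sgn}(\varepsilon_{j,\iota})e_\iota$. This choice does not depend on $\alpha_j$.

LEMMA 3. *The constants $\eta\in(0,1)$ and $T$ can be chosen so that, whenever $\alpha_i\le\eta\rho_i/(2b)$ for all $i<j$,*
$$\rho_j/2\le\langle\nabla f(Z_j),Z_j-v_j\rangle\le2\rho_j . \tag{4.7}$$

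PROOF. Assume $\eta\le1/(4D+2)$. The constants in this proof do not depend on $\eta$, $T$ or the steps. We have
$$\varepsilon_{i+1}=(1-\alpha_i)\varepsilon_i+\alpha_i(v_i-p_i),$$
where $p_i$ is a weighted average of $z+\dot z$ over $[t_i,t_{i+1}]$. In particular $\|p_i\|_1\le b/2$.

Let $m\le j$ be the last idle index. It exists because $0$ is idle. If $m<j$, then $\|\varepsilon_{m+1}\|_1\le(D+\frac14)\eta\rho_m$. For $m<i<j$, the selected coordinate satisfies $(1-\alpha_i)|\varepsilon_{i,\iota}|\ge\alpha_ib$, so that
$$\|\varepsilon_{i+1}\|_1\le\|\varepsilon_i\|_1-\alpha_ib/2 .$$
Whether $m<j$ or $m=j$, it follows that
$$\|\varepsilon_j\|_1\le(D+1)\eta\rho_m,\qquad t_j-t_m\le2\sum_{m\le i<j}\alpha_i\le(4D+2)\eta\rho_m\le1. \tag{4.8}$$
The last inequality gives $\rho_m\le e\rho_j$.

Suppose that coordinate $\iota$ is selected at step $j$. Then $g_\iota$ has a zero in $[t_m,t_j]$. For otherwise Lemma 2(a) gives $p_{i,\iota}=0$ for $m\le i<j$. By induction and (4.6), we would then have $|\varepsilon_{i,\iota}|\le\eta\rho_i$ for $m\le i\le j$, and $\iota$ could not be selected. Since $g$ is Lipschitz, (4.8) gives $|\langle g(t_j),v_j\rangle|\le C\eta\rho_j$. This bound is trivial when $j$ is idle.

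Combining it with (4.8) and Lemma 2(b), (c), we find
$$|\langle\nabla f(Z_j),Z_j-v_j\rangle-\rho_j|\le(C\eta+o(1))\rho_j ,$$
where $o(1)$ tends to zero as $T\to\infty$, uniformly in $j$. Take $\eta$ small and $T$ large. □

**5. Design sequences that do not converge.** Let $\mathcal X_k$ consist of the $k$ coordinate vectors of $R^k$ and the vectors $(e_i+e_{i'})/\sqrt2$, $i<i'$. It has $Q$ points, and the corresponding matrices $xx^T$ are linearly independent.

THEOREM 4. *Let $N\ge1$ be an integer and $Q\ge40N+147$. On $\mathcal X_k$ there is a convex criterion, with $\nabla\Phi$ Lipschitz on $\mathfrak M$, for which the following hold.*

(A) *Some run of Algorithm A has $\Phi_j\ge\Phi^*+1$ for all $j$, although*
$$r_j\asymp(j+1)^{-1/2-1/(N+2)} .$$

(B) *Let $\alpha_j\in(0,1)$ be any sequence with $S_j=\sum_{i<j}\alpha_i\to\infty$ and $\alpha_jS_j^{1+4/N}\to0$. Then some run of Algorithm B, started at a suitable index $j_0$, has $\Phi_j\ge\Phi^*+1$ for all $j\ge j_0$, although*
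$$r_j\asymp S_j^{-1-4/N}.$$

PROOF. We add two coordinates to $R^D$. The first makes the line search stop after a short step. The second records the weight of a good design point that is never chosen.

(i) *The criterion.* Let $z^*$ minimize $f$. The set
$$\{(v,\sigma,0):v\in\mathcal U,\ \sigma=\pm1\}\cup\{(z^*,0,1)\}\subset R^{D+2}$$
has $4D+3=40N+147$ elements. By linear independence, some linear map $\mathcal A$ on the symmetric matrices carries $\mathcal V$ onto this set. With $\kappa=12b/\eta$, define
$$\Phi(M)=f(Z)+\tfrac12\kappa y^2-w,\qquad(Z,y,w)=\mathcal AM .$$
Then $\Phi$ is convex with Lipschitz gradient, $\Phi^*=-1$, and $\Phi\ge0$ wherever $w=0$.

(ii) *The run.* As $\|z(T)\|_1\le b$, there is an initial design with $\mathcal AM=(z(T),0,0)$. When $\mathcal AM_j=(Z_j,y_j,0)$, choose $x_j$ with $\mathcal A(x_jx_j^T)=(v_j,\sigma_j,0)$. Here $v_j$ is given by the rule of Section 4, and $\sigma_j=\pm1$ satisfies $\sigma_jy_j\le0$.

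The last coordinate remains zero, so $\Phi_j\ge\Phi^*+1$. By (1.1), $1\le\bar\delta(M_j)\le C$. It remains to estimate
$$\delta_j=\langle\nabla f(Z_j),Z_j-v_j\rangle+\kappa|y_j|(1+|y_j|).$$

In case (B), choose $j_0\ge1$ so that $\alpha_j\le\min\{1/2,\ 2\rho(T+2S_j)/\kappa\}$ for $j\ge j_0$, and start with $t_{j_0}=T$. Then $t_j\le T+2S_j$, and hence $\alpha_j\le2\rho_j/\kappa$.

(iii) *The steps are short.* In both cases we prove by induction that
$$|y_j|\le4\rho_j/\kappa,\qquad \alpha_i\le6\rho_i/\kappa=\eta\rho_i/(2b)\quad\text{for all earlier steps }i. \tag{5.1}$$
This is true at the start. If it holds at $j$, then Lemma 3 applies and gives
$$\rho_j/2\le\delta_j\le10\rho_j . \tag{5.2}$$
In particular $x_j$ is a permitted choice. We claim that
$$\sigma_jy_{j+1}=\alpha_j-(1-\alpha_j)|y_j|\le2\rho_j/\kappa . \tag{5.3}$$
In case (B) this is immediate. In case (A) we have $\alpha_j>0$, so the derivative of $\Phi$ along the step is nonpositive at $\alpha_j$. By the convexity of $f$ and (4.7), this derivative is at least
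$$-2\rho_j+\kappa(1+|y_j|)\,\sigma_jy_{j+1},$$
which proves (5.3).

From (5.1) and (5.3), $\alpha_j\le6\rho_j/\kappa\le1/2$. Using (4.6), we also get
$$|y_{j+1}|\le\max\{2\rho_j/\kappa,\ (1-\alpha_j)|y_j|\}\le4(1-\alpha_j)\rho_j/\kappa\le4\rho_{j+1}/\kappa .$$
This completes the induction. By (5.2), $r_j\asymp t_j^{-1-4\beta}$.

(iv) *Conclusion.* In case (B), $t_j\asymp S_j$. This gives the stated order of $r_j$, and also $\alpha_j/r_j\to0$.

In case (A), (3.1) and (5.2) give $\alpha_j\ge c\rho_j$. With (5.1), this shows that $t_{j+1}-t_j\asymp t_j^{-1-4\beta}$. Hence $t_j^{2+4\beta}\asymp j+1$ and
$$r_j\asymp(j+1)^{-(1+4\beta)/(2+4\beta)}=(j+1)^{-1/2-1/(N+2)}.\qquad\square$$

PROOF OF THEOREM 1. The lower bound follows from Theorem 3 and $q\le Q$. For $k\ge19$, let $N=\lfloor(Q-147)/40\rfloor\ge1$ and $\gamma=4/(N+4)$. In Theorem 4(A), $r_j^{2-\gamma}\asymp1/(j+1)$. In Theorem 4(B) with $\alpha_j=1/(j+2)$, we have $\alpha_jr_j^{1-\gamma}\asymp1/(j\log j)$ for large $j$. Both runs are admissible, satisfy (2.1) and fail to converge to $\Phi^*$. Finally, $N+4\ge(Q-26)/40$. □

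Letting the dimension vary gives an exact condition for monotone accuracy requirements.

COROLLARY 1. *Let $c_j\in(0,1]$ be nonincreasing. The following statements are equivalent.*

(a) *For every $k$, every finite $\mathcal X\subset R^k$ and every criterion, each admissible run of Algorithm A with $r_j\ge c_j$ for all large $j$ has $\Phi_j\to\Phi^*$.*

(b) $\sum c_j^p=\infty$ *for every* $0<p<2$.

PROOF. Theorem 3 shows that (b) implies (a). If $\sum c_j^p<\infty$ for some $p<2$, then $c_j=O(j^{-1/p})$ by monotonicity. Theorem 4(A), with $1/2+1/(N+2)<1/p$, then contradicts (a). □

For example, $c_j=j^{-1/2}\exp(-\sqrt{\log j})$, $j\ge1$, satisfies (b) although it is square summable. No sequence $j^{-a}$ with $a>1/2$ does.

REMARKS. 1. The criterion can be made to respect the ordering of information matrices. For large $C$, the function $(\operatorname{tr}M)[C-\Phi(M/\operatorname{tr}M)]$ is concave, positively homogeneous and positive on the nonzero nonnegative definite matrices. It is therefore superadditive and increasing, and it is an information function in the sense of Pukelsheim (1993). All matrices in $\mathfrak M$ have trace one, so its negative equals $\Phi-C$ there and produces the same runs.

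2. If $Q\ge40N+4k+147$, the same failure occurs for a criterion that is infinite at singular matrices. Append $k$ coordinates on which $z\equiv1$ and $g\equiv0$, and on which $f$ does not depend. Move the points of $\mathcal X_k$ slightly so that any $k$ of them are linearly independent. By (4.8), each design of the run then gives weight at least $c$ to $k$ different points. So the eigenvalues $\lambda_i(M_j)$ exceed some $2\epsilon>0$. Adding the convex function $\sum_i[\log^+(\epsilon/\lambda_i(M))]^3$ to $\Phi$ changes neither the run nor the $r_j$, and the gradient is Lipschitz on each level set. We still have $\bar\delta(M_j)\ge1$, so $\Phi_j-\Phi^*\ge c$ by (3.1).

3. The descent path given by Theorem 4(A) satisfies $\Phi_j-\Phi_\infty\ge c\sum_{i\ge j}r_i^2\asymp t_j^{-4/N}$. Thus the exponent in Theorem 2 has the right order $1/q$. Exponents inversely proportional to the dimension also occur for fictitious play in zero-sum games (Daskalakis and Pan, 2014), although there the choices are exact and no function is being decreased.

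4. The constants in Theorem 1 are far apart, and we have not determined whether $k^2\gamma_A(k)$ and $k^2\gamma_B(k)$ have limits. The theorem concerns Wu's whole class of criteria. It does not identify the best exponent for a particular one such as $D$-optimality.

## REFERENCES

[1] Azagra, D. and Mudarra, C. (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.* **446** 1167–1182.

[2] Bolte, J., Combettes, C. W. and Pauwels, E. (2024). The iterates of the Frank–Wolfe algorithm may not converge. *Math. Oper. Res.* **49**. arXiv:2202.08711.

[3] Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195**. arXiv:2001.07999.

[4] Daskalakis, C. and Pan, Q. (2014). A counter-example to Karlin's strong conjecture for fictitious play. *Proc. 55th IEEE Symp. Foundations of Computer Science* 11–20.

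[5] Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press, New York.

[6] Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

[7] Güntürk, C. S. and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

[8] Harks, T. (2026). Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

[9] Novikov, M. (2026). A closed-form convergence criterion for the weak greedy algorithm. arXiv:2606.14467.

[10] Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley, New York.

[11] Spivak, A. S. and Temlyakov, V. N. (2026). On weak greedy algorithms. arXiv:2604.26064.

[12] Taylor, A. B., Hendrickx, J. M. and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** 307–345.

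[13] Temlyakov, V. N. (2015). Greedy approximation in convex optimization. *Constr. Approx.* **41** 269–296.

[14] Tijdeman, R. (1980). The chairman assignment problem. *Discrete Math.* **32** 323–330.

[15] Wu, C. F. (1978). Some algorithmic aspects of the theory of optimal designs. *Ann. Statist.* **6** 1286–1301.

[16] Wynn, H. P. (1970). The sequential generation of $D$-optimum experimental designs. *Ann. Math. Statist.* **41** 1655–1664.
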